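# A Short Proof of Spectral Clustering for Circulant Preconditioned Least Squares Estimations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares predictor of order $n$ computed from $M$ samples of a stationary process solves a Toeplitz or near-Toeplitz system. Ng and Chan proved that, with high probability, T. Chan's circulant preconditioner clusters the spectrum of this system around 1. They assume that the process has zero mean, that its spectral density is positive and in the Wiener class, that the sample autocovariances have variance $O(1/M)$ uniformly in the lag, and that $M$ grows at least like $n^{3+\nu}$ for some $\nu>0$. In this paper, we give a short proof of their theorem that treats all four windowing methods at once. It consists of a comparison of quadratic forms and one application of Markov's inequality, and it uses no earlier result on the spectra of Toeplitz matrices. Under the same assumptions on the process, the proof gives explicit constants and requires only $M/n^2\to\infty$.

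**Key Words.** Least squares estimations, Toeplitz matrix, circulant preconditioner, clustered spectrum, sample autocovariance, windowing methods.

**AMS(MOS) Subject Classifications.** 65F10, 65F15, 62M10

## 1 Introduction

### 1.1 Background

In linear prediction and system identification, one fits a filter of order $n$ to observations $x_1,\dots,x_M$ of a stationary process. The filter coefficients $\mathbf b$ minimize $\|T\mathbf b-\mathbf y\|_2$, where $\mathbf y$ is known and $T$ is a rectangular Toeplitz matrix filled with the observations. They therefore satisfy

$$\frac1M T^*T\,\mathbf b=\frac1M T^*\mathbf y. \tag{1}$$

The first and last rows of $T$ depend on how the unobserved values of the process are treated. A rule for treating them is called a windowing method.

Ng and Chan [8] proposed solving (1) by the conjugate gradient method, with a circulant preconditioner $C$ built from the sample autocovariances. Their main result [8, Theorem 5] concerns zero-mean processes with a positive spectral density in the Wiener class and with sample autocovariances of variance $O(1/M)$. It says that if $M$ grows at least like $n^{3+\nu}$, then with high probability all but a bounded number of the eigenvalues of $C^{-1}(T^*T/M)$ are close to 1. Our purpose is to prove this result more simply.

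### 1.2 Earlier Proofs of Clustering

Circulant preconditioning of Toeplitz systems was introduced by Strang [10], and the preconditioner considered here is due to T. Chan [5]. For deterministic matrices, clustering was established by Chan and Strang [3] and R. Chan [1, 2] for positive generating functions in the Wiener class. Chan and Yeung [4] extended it to positive continuous functions.

The proof in [8] transfers the theorem of [4] to sample matrices by perturbation. It also uses the eigenvalue bounds of Grenander and Szegö [6] and of Tyrtyshnikov [11], and Cauchy's interlace theorem. Separate probabilistic arguments handle the smallest eigenvalue of $C$, the clustering for the correlation window, and the corrections for the other windows. This is the only proof of the theorem that we know of. Analogous results for related problems were obtained by Ng [7] and by Ng and Plemmons [9].

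We borrow two ideas. The first, from [1, 2], is to cut the diagonals off at a fixed lag, so that a Toeplitz matrix and its circulant counterpart differ only in the corners. The second is to control a sample covariance matrix by the sum of the absolute errors of its autocovariances, as in Wu and Pourahmadi [12]; see also Xiao and Wu [13, §3]. Our contribution is to apply these ideas directly to the quadratic forms of the two random matrices. One inequality, used twice, then gives both the positivity of the preconditioner and the clustering, for every window.

### 1.3 Outline

In §2, we define the normal matrices and the preconditioner. In §3, we state the assumptions and introduce one random variable $Z$ that measures the sampling and windowing errors together. We show that the spectrum is clustered whenever $Z$ is small, and that $Z$ has small mean when $M/n^2$ is large. The theorem of Ng and Chan follows at once. Concluding remarks are in §4.

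## 2 The Normal Matrices and the Preconditioner

### 2.1 Windowing Methods

Let $\{x_t\}$ be a complex-valued stationary process, and let $M\ge n$. The *correlation method* uses the $(M+n-1)$-by-$n$ data matrix $T_1$ whose $(t,j)$th entry is $x_{t-j+1}$ if $1\le t-j+1\le M$, and zero otherwise. The *covariance method* uses the matrix $T_2$ obtained by deleting the first $n-1$ and the last $n-1$ rows of $T_1$. The *pre-windowed* and *post-windowed* matrices $T_3$ and $T_4$ each lose just one of these two groups of rows. (In [8] they also carry a zero row, which does not change the normal matrix.)

We fix $w\in\{1,2,3,4\}$ and write

$$A=\frac1M T_1^*T_1,\qquad B=\frac1M T_w^*T_w .$$

If $D$ consists of the deleted rows, then

$$A-B=\frac1M D^*D, \tag{2}$$

which is positive semidefinite. The $(j,\ell)$th entry of $A$ is the sample autocovariance $\hat r_{j-\ell}$, where

$$\hat r_k=\frac1M\sum_{t=1}^{M-k}x_{t+k}\bar x_t,\qquad \hat r_{-k}=\overline{\hat r_k},\qquad 0\le k<n. \tag{3}$$

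### 2.2 The Circulant Preconditioner

Let $J_k$ be the $n$-by-$n$ matrix with ones in the positions $(j,\ell)$ with $j-\ell=k$ and zeros elsewhere. Let $P$ be the cyclic shift, so that $P^k$ has its ones where $j-\ell\equiv k \pmod n$. Both $J_k$ and $P^k$ have spectral norm at most 1. In this notation,

$$A=\sum_{|k|<n}\hat r_kJ_k,\qquad C=\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)\hat r_kP^k . \tag{4}$$

Here $C$ is T. Chan's preconditioner for $A$, denoted by $C_n[g]$ in [8]. Indeed, it is the Hermitian circulant whose first column has entries $((n-j)\hat r_j+j\hat r_{j-n})/n$ for $0\le j<n$.

For $0\le k<n$, the matrix $P^k-J_k$ vanishes outside its first $k$ rows. Negative $k$ are covered by taking adjoints. Hence, for $L<n$,

$$\mathbf v^*J_k\mathbf v=\mathbf v^*P^k\mathbf v\qquad\text{if } |k|\le L \text{ and } v_1=\dots=v_L=0. \tag{5}$$

## 3 Probabilistic Analysis of the Spectrum

Let $\mathcal E$ denote expectation, and let $r_k=\mathcal E[x_{t+k}\bar x_t]$. We work under assumption (**A**) of [8], which has three parts.

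(**A1**) The spectral density is positive and in the Wiener class. That is, for some constant $\alpha$,

$$\sum_{k=-\infty}^{\infty}|r_k|\le\alpha<\infty\qquad\text{and}\qquad \sigma:=\min_\theta\sum_{k=-\infty}^{\infty}r_ke^{-ik\theta}>0 .$$

(**A2**) There is a constant $\beta$ such that $\mathrm{Var}(\hat r_k)\le\beta/M$ for all $k$ and $M$.

(**A3**) The process has mean zero.

Two remarks on the conventions of [8] are needed.

1. The estimators displayed in [8, (14)] agree with (3) up to complex conjugation, which does not affect (**A2**). We have placed the conjugates so that the $\hat r_k$ are exactly the entries of $T_1^*T_1/M$.

2. The sample size condition is written in [8] as $M=O(n^{3+\nu})$, and is used there as a lower bound $M\ge cn^{3+\nu}$ with $c>0$. We read it in the same way. An upper bound alone would not suffice, since $T_2$ has only one row when $M=n$.

Given $\epsilon>0$, we use (**A1**) to choose $\delta$ and a positive integer $L$ with

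$$\delta=\frac{\epsilon\sigma}{5+4\epsilon},\qquad \sum_{|k|>L}|r_k|\le\delta. \tag{6}$$

Neither depends on $n$ or $M$. Since $\delta<\sigma\le\alpha$, the condition $n>\alpha L/\delta$ used below implies $n>L$. The data will enter the analysis only through the nonnegative random variable

$$Z=\sum_{|k|<n}|\hat r_k-r_k|+\operatorname{tr}(A-B).$$

### 3.1 A Deterministic Estimate

We first show that any sample for which $Z$ is small gives a clustered spectrum.

**Lemma 1** *Let* (**A1**) *hold, and let $M\ge n>\alpha L/\delta$. If $Z\le\delta$, then $C$ is positive definite and at most $2L$ eigenvalues of $I_n-C^{-1}B$ have absolute value greater than $\epsilon$.*

**Proof:** For any numbers $z_k$ with $|z_k|\le1$, the triangle inequality and (6) give

$$\Big|\sum_{|k|<n}\hat r_kz_k-\sum_{|k|\le L}r_kz_k\Big|\le\sum_{|k|<n}|\hat r_k-r_k|+\delta. \tag{7}$$

We use (7) to compare both $C$ and $B$ with the Hermitian matrix $S=\sum_{|k|\le L}r_kP^k$. As $P$ is unitary, every eigenvalue of $S$ has the form $\sum_{|k|\le L}r_ke^{-ik\theta}$, and so is at least $\sigma-\delta$.

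Let $\mathbf v$ be a unit vector, and take $z_k=(1-|k|/n)\,\mathbf v^*P^k\mathbf v$. By (4), the first sum in (7) is $\mathbf v^*C\mathbf v$. The second differs from $\mathbf v^*S\mathbf v$ by at most $\alpha L/n<\delta$. Therefore

$$|\mathbf v^*(C-S)\mathbf v|\le Z+2\delta\le3\delta. \tag{8}$$

In particular, $\mathbf v^*C\mathbf v\ge\sigma-4\delta=5\delta/\epsilon$, so $C$ is positive definite.

Now let the unit vector $\mathbf v$ lie in the subspace $V=\{\mathbf v: v_1=\dots=v_L=0\}$, and take $z_k=\mathbf v^*J_k\mathbf v$. By (4) and (5), the two sums in (7) are $\mathbf v^*A\mathbf v$ and $\mathbf v^*S\mathbf v$. By (2), we have $0\le\mathbf v^*(A-B)\mathbf v\le\operatorname{tr}(A-B)$. Therefore

$$|\mathbf v^*(B-S)\mathbf v|\le Z+\delta\le2\delta. \tag{9}$$

Combining (8) and (9), we obtain

$$|\mathbf v^*(B-C)\mathbf v|\le5\delta\le\epsilon\,\mathbf v^*C\mathbf v\qquad\text{for all unit vectors }\mathbf v\in V. \tag{10}$$

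It remains to count dimensions, as in the Courant–Fischer theorem. The matrix $C^{-1}B$ is self-adjoint for the inner product $\mathbf u^*C\mathbf v$, so it has real eigenvalues and a $C$-orthonormal basis of eigenvectors. On the span of those with eigenvalue greater than $1+\epsilon$, every nonzero vector satisfies $\mathbf v^*(B-C)\mathbf v>\epsilon\,\mathbf v^*C\mathbf v$. By (10), this span meets $V$ only in zero. Since $V$ has codimension $L$, the span has dimension at most $L$. In the same way, at most $L$ eigenvalues are less than $1-\epsilon$. $\square$

### 3.2 The Clustering Theorem

The only probabilistic estimate we need is a bound on the mean of $Z$.

**Lemma 2** *Let the process satisfy assumption* (**A**), *and let $M\ge n$. Then*

$$\mathcal E(Z)\le2\sqrt{\frac{\beta n^2}{M}}+\frac{2\alpha n^2}{M}.$$

**Proof:** By (3), $\mathcal E(\hat r_k)=(1-|k|/M)r_k$. The Cauchy–Schwarz inequality and (**A2**) then give

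$$\mathcal E|\hat r_k-r_k|\le\sqrt{\mathrm{Var}(\hat r_k)}+\frac{|k|}{M}|r_k|\le\sqrt{\frac\beta M}+\frac nM|r_k| .$$

The sum of these bounds over $|k|<n$ is at most $2n\sqrt{\beta/M}+\alpha n/M$.

By (2), $M\operatorname{tr}(A-B)$ is the sum of the squared moduli of the entries in the deleted rows. These rows contain at most $n(n-1)$ entries that are samples, each of mean square $r_0\le\alpha$, and their other entries are zero. Hence $\mathcal E[\operatorname{tr}(A-B)]\le\alpha n^2/M$. Adding the two estimates proves the lemma. $\square$

The two lemmas give our main result.

**Theorem 1** *Let the process satisfy assumption* (**A**), *let $\epsilon>0$, and choose $\delta$ and $L$ as in (6). Let $w\in\{1,2,3,4\}$ and $M\ge n>\alpha L/\delta$. Then with probability at least*

$$1-\frac2\delta\left(\sqrt{\frac{\beta n^2}{M}}+\frac{\alpha n^2}{M}\right), \tag{11}$$

*the preconditioner $C$ is positive definite and at most $2L$ eigenvalues of $I_n-C^{-1}(\frac1MT_w^*T_w)$ have absolute value greater than $\epsilon$.*

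**Proof:** By Markov's inequality, $\Pr\{Z>\delta\}\le\mathcal E(Z)/\delta$. Thus, by Lemma 2, the event $Z\le\delta$ has probability at least (11). On this event Lemma 1 applies. $\square$

We now recover [8, Theorem 5], with a weaker condition on the number of samples.

**Corollary 1** *Let the process satisfy assumption* (**A**), *and let $M=M(n)$ satisfy $M/n^2\to\infty$. This holds in particular if $M\ge cn^{3+\nu}$ with $c,\nu>0$. Then for every $\epsilon>0$ and each $w=1,2,3,4$, there are positive integers $K$ and $N$ such that for all $n>N$,*

$$\Pr\Big\{\text{at most }K\text{ eigenvalues of }I_n-C^{-1}\big(\tfrac1MT_w^*T_w\big)\text{ have absolute value greater than }\epsilon\Big\}>1-\epsilon .$$

**Proof:** Take $K=2L$. For all large $n$ we have $M\ge n>\alpha L/\delta$, and (11) tends to 1 as $n\to\infty$. $\square$

## 4 Concluding Remarks

The saving in the number of samples has a simple source. The proof in [8] asks that each of the $2n-1$ autocovariance errors be of order $1/n$ and applies a union bound, which gives a failure probability of order $n^3/M$. Lemma 1 needs only their sum to be small, and the mean of that sum is $O(n/\sqrt M)$.

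The bound $2L$ on the number of outlying eigenvalues depends only on $\epsilon$, $\sigma$ and the tail of the autocovariances. For example, for a moving-average process of order $q\ge1$ satisfying (**A**), we may take $K=2q$ for every $\epsilon$.

We do not claim that the condition $M/n^2\to\infty$ is necessary. The experiments in [8] show fast convergence already when $M$ is a moderate multiple of $n$, and neither their theorem nor ours covers that range.
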